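# Chi-square p-values and model selection in logistic regression with arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the log-likelihood ratio Λ of a d-dimensional logistic model without any condition on the design or the sample size. If the true linear predictor is at most B in absolute value, then $\mathbf Ee^{\lambda\Lambda}\le(\sqrt{12}\,e^{2B}/(1-\lambda))^d$ for $1/2\le\lambda<1$. Under the empty model (B = 0) this is optimal up to a factor $12^{d/2}$. There the reciprocal of the chi-square p-value with ν degrees of freedom has bounded mean over all designs if and only if ν > 2d + 2, as if the deviance had 2d degrees of freedom. For an unrestricted parameter, the sample size in the known bound of order d log(en/d) can be replaced by the observed deviance. We deduce consistency of BIC and of the minimal p-value criterion over all subsets of M regressors. This requires a true model of fixed size, a penalty above (2 + ε) log M and of larger order than 1 + B, and sufficient separation from sparse wrong models.

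**Keywords:** logistic regression, model selection, p-values, likelihood ratio, Gaussian comparison

## 1 Introduction

Rules for choosing regressors in a logistic model are usually calibrated by Wilks' theorem, and are analysed under design conditions that make this theorem true. Mielniczuk and Teisseyre [7] study a rule in which the calibration is explicit. Every submodel is tested against the empty model, in which the responses are fair coin flips, and the submodel with the smallest scaled chi-square p-value is selected. They prove consistency for a fixed number of regressors, when the information grows linearly and no covariate vector is too long. Their p-value, however, is a function of the deviance and the dimension alone. We ask: *how wrong can it be when nothing is assumed about the design?*

The best general bound known to us depends on the sample size n. Chardon, Pathak and Zhivotovskiy [3] prove that the log-likelihood ratio of a d-dimensional model is at most of order d log(en/d). They show that for d ≥ 3 some design and parameter attain this order. They remove the logarithm for d = 1, for Gaussian designs and, near the origin, for rotationally invariant designs.

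We show that at the origin the logarithm is absent for every design, with explicit constants. The worst-case mean deviance lies between 2.77d and 5.13d, and in the far tail the degrees of freedom double. Away from the origin, the logarithm can be replaced by the range of the true linear predictor, or by the logarithm of the observed deviance per parameter. As an application we obtain selection consistency without the covariate bounds, eigenvalue conditions and cap on the model size used in works such as [2, 4].

Two other earlier results are close. At the origin the score statistic is a quadratic form in random signs, and Eaton and Efron [6] and Pinelis [9] compare it with a chi-square variable for every design. The deviance is at least as large, and it is not quadratic. Agrawal [1] proves the bound $(1-\lambda)^{-d}$ for the multinomial likelihood ratio, which covers logistic models with one free parameter per group.

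Our proof replaces the observations, one at a time, by Gaussian observations with random precisions. One-at-a-time replacement goes back to Lindeberg, and the use of two maximizers follows the usual proof of the Rademacher contraction principle. A related comparison for Gaussian likelihood ratios is due to Mourtada [8], and random precisions are familiar in logistic regression from [10]. The inequality that permits the replacement, Proposition 1, appears to be new.

Section 2 fixes notation. Section 3 contains the results and the two central proofs, and Section 4 gives numerical values. The remaining proofs are in the Appendix.

## 2 Logistic regression model and model selection criteria

### 2.1 Logistic regression model

Let $y_1,\dots,y_n$ be independent binary responses with
$$P(y_i=1)=1/(1+e^{-\eta_i}),\qquad \eta_i=\mathbf x_i'\beta .$$
The vectors $\mathbf x_i\in\mathbf R^M$ are deterministic and arbitrary. For $v\in\mathbf R^n$ put
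$$l(v)=\sum_{i=1}^n\{y_iv_i-\log(1+e^{v_i})\}.$$
A model j is a subset of $f=\{1,\dots,M\}$. It has $p_j$ elements, and its columns in the design matrix $\mathbf X$ span a space $W_j\subseteq\mathbf R^n$. The true model t is the support of β, and 0 denotes the empty model. For a linear subspace W and models j, k define
$$\Lambda(W)=\sup_{w\in W}l(\eta+w)-l(\eta),\qquad D_{jk}=2\Big\{\sup_{W_k}l-\sup_{W_j}l\Big\}.$$
Because we use suprema, the maximum likelihood estimator need not exist. For $j\supseteq t$ we write $\Lambda_j=\Lambda(W_j)=\sup_{W_j}l-l(\eta)$. If β = 0, then $D_{0j}=2\Lambda_j$. In all cases $0\le D_{0j}\le2n\log2$.

### 2.2 Model selection criteria

Let $p(x|\nu)=P(\chi^2_\nu>x)$. For fixed ν > 0, up to constants depending on ν,
$$p(x|\nu)\asymp(1+x)^{\nu/2-1}e^{-x/2},\qquad x\ge0. \tag{1}$$
We consider the three criteria of [7].

- **Minimal p-value criterion (mPVC).** Minimize $e^{p_ja_n}p(D_{0j}|p_j)$, where the p-value of the empty model is set to $e^{a_n}/\sqrt n$.
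- **Maximal p-value criterion (MPVC).** Maximize $e^{-p_ja_n}p(D_{jf}|M-p_j)$, where the p-value of f is set to 1.
- **BIC.** Minimize $-D_{0j}+p_j\log n$.

We write $\xi_n$ for the explicit penalty per variable on the deviance scale. Thus $\xi_n=\log n$ for BIC and $\xi_n=2a_n$ for the other two criteria.

### 2.3 Restricted search

In the *initial ordering* method the variables k are sorted by decreasing $D_{(f-\{k\})f}$. The criterion is then optimized over the M + 1 initial segments of this list.

## 3 Properties of the deviance and of the criteria

We begin with the known result, which serves only for comparison.

**Theorem 1** ([3], Propositions 2.1 and 2.4(iii)).

*(i) If $\dim W_f=d\ge1$, then $P(\Lambda_f>d\log(en/d)+u)\le e^{-u}$ for u > 0.*

*(ii) Let n ≥ d ≥ 3 and $r=\lfloor(d-1)/2\rfloor$. There are a design with d columns and a parameter with $\eta_i\equiv\log(n/r-1)$ such that $\mathbf E\Lambda_f\ge c\,d\log(en/d)$, where c > 0 is an absolute constant.*

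Our main tool concerns a single observation. Fix $\lambda\in[1/2,1)$ and B ≥ 0, and put
$$\theta=\frac{\sqrt{12}\,\lambda e^{2B}}{1-\lambda},\qquad \mu=\frac{\theta^2}{1+\theta^2}.$$

**Proposition 1.** *Let y be a Bernoulli variable with mean q, where $|\log(q/(1-q))|\le B$, and let*
$$h(z)=\Big(\frac{e^{yz}}{1-q+qe^z}\Big)^{\lambda}.$$
*There is a random variable τ ≥ 0 with the following property. If Z is standard normal and independent of τ, and*
$$g(z)=\exp\{\mu(\sqrt\tau Zz-\tau z^2/2)\},$$
*then every bounded log-concave function $G:\mathbf R\to(0,\infty)$ satisfies*
$$\mathbf E\sup_zG(z)h(z)\le\mathbf E\sup_zG(z)g(z).$$

**Theorem 2.** *Let $\max_i|\eta_i|\le B$, and let W be any subspace of $\mathbf R^n$ of dimension at most d. For $1/2\le\lambda<1$,*
$$\mathbf Ee^{\lambda\Lambda(W)}\le\Big(1+\frac{12\lambda^2e^{4B}}{(1-\lambda)^2}\Big)^{d/2}\le\Big(\frac{\sqrt{12}\,e^{2B}}{1-\lambda}\Big)^{d}. \tag{2}$$
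*In particular $\mathbf E\Lambda(W)\le d(4B+\log13)$, and for u > 0*
$$P\{\Lambda(W)>d(4B+\log13)+2u\}\le e^{-u}.$$

The next theorem answers the question of the Introduction.

**Theorem 3.** *Let β = 0, M = d ≥ 1 and $D=D_{0f}$. The suprema below are taken over all n and all designs.*

*(i) We have $4d\log2\le\sup\mathbf ED\le2d\log13$. For $1/2\le\lambda<1$,*
$$(2^{1-\lambda}-1)^{-d}\le\sup\mathbf Ee^{\lambda D/2}\le\big(\sqrt{12}/(1-\lambda)\big)^d.$$

*(ii) For x ≥ 4d, $\ \sup P(D\ge x)\le(\sqrt3\,e\,x/d)^de^{-x/2}$.*

*(iii) The quantity $\sup\mathbf E[1/p(D|\nu)]$ is finite if and only if ν > 2d + 2. For ν = 2d + 4 it is at most $13^{d+1}$.*

Since $2^{1-\lambda}-1\le1-\lambda$, the two exponential moment bounds in (i) differ by a factor of at most $12^{d/2}$. If D had the $\chi^2_k$ law, the threshold in (iii) would be k + 2. This is the sense in which the degrees of freedom double. By Markov's inequality, $13^{p_j+1}p(D_{0j}|2p_j+4)$ is a valid p-value for the empty model against j, whatever the design.

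The bound at the origin also controls every other parameter, through the following lemma.

**Lemma 1.** *If β = 0, $\dim W_j\le d$ and m = d + 1, then*
$$\mathbf E\big[e^{D_{0j}/2}(1+D_{0j}/(2m))^{-m}\big]\le13^m.$$

**Corollary 1.** *Let β and the design be arbitrary, and let $j\supseteq t$ with $\dim W_j\le d$. With probability at least $1-e^{-u}$,*
$$\Lambda_j\le(d+1)\log\Big(13+\frac{13D_{0j}}{2(d+1)}\Big)+u.$$

The right-hand side is observable, so Corollary 1 gives confidence regions that do not involve n. For n ≥ d its order never exceeds that in Theorem 1(i). Its logarithm has the same form as the penalty implicit in mPVC, because
$$-\log p(D|2m+2)=\frac D2-\log\sum_{k=0}^m\frac{(D/2)^k}{k!}.$$

**Remark 1.** Theorem 1(ii) shows that the logarithm in Corollary 1 cannot be removed. For B ≥ 2, the choice $n=\lfloor r(1+e^B)\rfloor$ there gives $|\eta_i|\le B$ and $\mathbf E\Lambda_f\ge cdB/2$. Together with Theorems 2 and 3(i), this shows that for d ≥ 3 the worst-case mean of Λ under the restriction $\max_i|\eta_i|\le B$ is of exact order d(1 + B).

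We turn to model selection. The design, β and M may now depend on n, while $p_t\ge1$ is fixed. Put $B_n=\max_i|\eta_i|$. Let $P_b$ be the law of the responses under the parameter b, and let
$$R(b)=-\log\sum_{\mathbf y}\sqrt{P_b(\mathbf y)P_\beta(\mathbf y)}$$
be its Bhattacharyya distance from the true law. Let $\Delta_n(K)$ be the infimum of R(b) over all b that have at most K nonzero coordinates and vanish at some element of t. We use three conditions.

(B1) $(1+B_n)/\xi_n\to0$, with $\xi_n>0$.

(B2) $\limsup_n\,(2\log M)/\xi_n<1$.

(B3) $\Delta_n(K)/(\xi_n+\log n)\to\infty$ for every fixed K.

**Theorem 4.** *Under (B1)–(B3), BIC and mPVC, optimized over all $2^M$ models, select t with probability tending to one.*

**Corollary 2.** *Let M be fixed. Under (B1) and (B3) all three criteria are consistent, both with exhaustive search and with initial ordering. For MPVC, (B3) may be weakened to $\Delta_n(M)/\xi_n\to\infty$.*

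**Remark 2.** The columns outside t enter only through their number and through (B3), which says that a few of them cannot imitate a true variable. Suppose that M is fixed and $B_n$ is bounded. Then MPVC with a sufficiently slowly growing $a_n$ is consistent as soon as $\Delta_n(M)\to\infty$. Without this condition no test can consistently distinguish β from all parameters of different support. These results complement the consistency theorem of [7] and do not contain it, since its conditions allow $B_n$ to grow faster than log n.

We prove Theorem 2 and Corollary 1 here.

**Proof of Theorem 2.** Let $h_i$ be the function of Proposition 1 for the i-th response, so that
$$e^{\lambda\Lambda(W)}=\sup_{w\in W}\prod_ih_i(w_i).$$
Let $g_1,\dots,g_n$ be the corresponding comparison functions, independent of each other and of the responses. Every realization of $h_i$ or $g_i$ is positive, bounded and log-concave.

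We replace $h_i$ by $g_i$ for i = 1, …, n in turn. If $w_i=0$ throughout W, the i-th replacement changes nothing, since $h_i(0)=g_i(0)=1$. Otherwise condition on all the other factors and put
$$G(z)=\sup\Big\{\prod_{k<i}g_k(w_k)\prod_{k>i}h_k(w_k):\ w\in W,\ w_i=z\Big\}.$$
A partial supremum of a concave function is concave, so G is positive, bounded and log-concave. By Proposition 1 the replacement does not decrease the expected supremum. After n steps we obtain
$$\mathbf Ee^{\lambda\Lambda(W)}\le\mathbf E\exp\Big\{\mu\sup_{w\in W}\sum_i\big(\sqrt{\tau_i}Z_iw_i-\tau_iw_i^2/2\big)\Big\}.$$
Given the $\tau_i$, this supremum is half the squared length of the projection of $(Z_i)_i$ on the space $\{(\sqrt{\tau_i}w_i)_i:w\in W\}$. That space has dimension at most d. The right-hand side is therefore at most $(1-\mu)^{-d/2}=(1+\theta^2)^{d/2}$.

The second inequality in (2) follows from $(1-\lambda)^2+12\lambda^2\le12$. The last two claims follow from Jensen's and Markov's inequalities with λ = 1/2. □

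**Proof of Corollary 1.** We use Shtarkov's change of measure [11]. For every response vector,
$$P_\beta(\mathbf y)e^{\Lambda_j}=\exp\Big(\sup_{W_j}l\Big)=P_0(\mathbf y)e^{D_{0j}/2}.$$
Hence, with m = d + 1,
$$\mathbf E_\beta\big[e^{\Lambda_j}(1+D_{0j}/(2m))^{-m}\big]=\mathbf E_0\big[e^{D_{0j}/2}(1+D_{0j}/(2m))^{-m}\big]\le13^m$$
by Lemma 1. Markov's inequality completes the proof. □

## 4 Numerical illustration

Table 1 concerns the test of the empty model against a d-dimensional model at level 0.05. Its entries are evaluated from formulas, not simulated. The second and third rows come from the designs in the proof of Theorem 3. The fourth row uses the first bound in (2), with λ = 3/4 for d = 2 and λ = 1/2 otherwise.

| | d = 2 | d = 5 | d = 10 |
|---|---|---|---|
| Chi-square critical value | 6.0 | 11.1 | 18.3 |
| Lower bound on its worst-case level | 0.31 | 0.77 | 0.95 |
| Lower bound on any critical value valid for all designs | 11.1 | 22.2 | 38.8 |
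| Valid critical value from Theorem 2, any n | 20.5 | 37.6 | 63.3 |
| Valid critical value from Theorem 1, n = 1000 | 34.8 | 69.0 | 118.1 |

Table 1: Critical values of the deviance at nominal level 0.05.

The uncorrected p-value can be seriously misleading. In these cases the corrected critical values are within a factor of two of the best possible ones. We do not claim that the constant $\sqrt{12}$ is optimal, and we do not know whether the lower bounds in Theorem 3(i) are the exact suprema.

## Appendix

**Proof of Proposition 1.** Put
$$r=\min(q,1-q),\qquad\rho=(1-\lambda)r,\qquad A(z)=1+z^2/12.$$
Let τ = 0 with probability 1 − ρ. Otherwise let $\tau=\kappa/(\mu(1-\mu))$, where κ is exponential with mean 1/6. Write $\mathbf E_+$ for expectation given τ > 0.

*Step 1: the Gaussian factor.* Given κ, we have
$$g(z)=e^{-\kappa z^2/2}e^{cZ-c^2/2},\qquad c=\mu\sqrt\tau z,$$
$$g'(z)=\theta\sqrt\kappa\,(Z-\sqrt\tau z)\,g(z).$$
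The factor $e^{cZ-c^2/2}$ shifts the mean of Z, and a normal variable of variance one has absolute mean at least $\sqrt{2/\pi}$. Integrating over κ gives
$$\mathbf E_+g(z)=\frac1{A(z)},\qquad \mathbf E_+|g'(z)|\ge\theta\sqrt{2/\pi}\;\mathbf E\big[\sqrt\kappa\,e^{-\kappa z^2/2}\big]=\frac{\theta}{\sqrt{12}}A(z)^{-3/2}. \tag{3}$$

*Step 2: the Bernoulli factor.* Let $m=1-q+qe^z$, so that
$$r(1+e^z)\le m\le(1-r)(1+e^z).$$
For fixed z, the function $H(\lambda)=\mathbf Eh(z)$ is convex in λ, and H(1) = 1. Since λ ≥ 1/2,
$$1-H(\lambda)\ge2(1-\lambda)\{1-H(1/2)\}\ge(1-\lambda)\{1-H(1/2)^2\}.$$
Moreover,
$$1-H(1/2)^2=\frac{q(1-q)(e^{z/2}-1)^2}{m}\ge r\Big(1-\frac1{\cosh(z/2)}\Big).$$
As $\cosh(z/2)\ge A(z)$, it follows from (3) that
$$\mathbf Eh(z)\le1-\rho+\rho\,\mathbf E_+g(z). \tag{4}$$

Next, differentiation gives
$$\mathbf E|h'(z)|=\frac{\lambda q(1-q)(e^{\lambda z}+e^z)}{m^{1+\lambda}}\le\frac{2\lambda q(1-q)}{(2r)^{1+\lambda}}\cdot\frac{\cosh((1-\lambda)z/2)}{\cosh(z/2)^{1+\lambda}}.$$
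The first fraction on the right equals $\lambda(1-r)(2r)^{-\lambda}$. It is at most $\lambda re^{2B}$, because $(1-r)/r\le e^B$ and $1/(2r)\le e^B$. By convexity of log cosh, the second fraction is at most $\cosh(z/2)^{-2\lambda}\le1/\cosh(z/2)$.

Finally, $(1+x)^{3/2}\le1+3x/2+3x^2/8$ for x ≥ 0. Taking $x=z^2/12$ gives
$$A(z)^{3/2}\le1+z^2/8+z^4/384\le\cosh(z/2).$$
Since $\lambda re^{2B}=\rho\theta/\sqrt{12}$, we conclude from (3) that
$$\mathbf E|h'(z)|\le\rho\,\mathbf E_+|g'(z)|. \tag{5}$$

*Step 3: intervals.* A smooth positive log-concave function φ is unimodal. Hence on any interval [a, b],
$$2\max_{[a,b]}\varphi=\varphi(a)+\varphi(b)+\int_a^b|\varphi'|.$$
Applying this to h and g and using (4) and (5), we get
$$\mathbf E\max_{[a,b]}h\le1-\rho+\rho\,\mathbf E_+\max_{[a,b]}g. \tag{6}$$

*Step 4: general G.* Let $h^0$ and $h^1$ be the realizations of h for y = 0 and y = 1. They satisfy $qh^1\le q^{1-\lambda}$ and $(1-q)h^0\le(1-q)^{1-\lambda}$. Both bounds are at most $(1-r)^{1-\lambda}\le1-\rho$.

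Take any $z_0,z_1$, and let [a, b] be the interval between them. Let $G_-$ and $G_+$ be the smaller and the larger of $G(z_0)$ and $G(z_1)$. By (6),
$$\begin{aligned}(1-q)G(z_0)h^0(z_0)+qG(z_1)h^1(z_1)&\le G_-\,\mathbf E\max_{[a,b]}h+(G_+-G_-)(1-\rho)\\&\le(1-\rho)G_++\rho\,G_-\,\mathbf E_+\max_{[a,b]}g.\end{aligned}$$
Log-concavity gives $G\ge G_-$ on [a, b]. The last expression is therefore at most
$$(1-\rho)\sup G+\rho\,\mathbf E_+\sup Gg=\mathbf E\sup Gg.$$
Taking the supremum over $z_0$ and $z_1$ proves the claim. □

**Proof of Lemma 1.** Let $x=D_{0j}/2$. Applying (2) with λ = 1 − δ and integrating over δ gives
$$\mathbf E\int_0^{1/2}\delta^de^{(1-\delta)x}\,d\delta\le12^{d/2}/2.$$
Restrict the integral to $\delta\le m/(2(m+x))$, where δx ≤ m/2. This shows that it is at least
$$e^x\,m^{-1}\{2\sqrt e\,(1+x/m)\}^{-m}.$$
The expectation in the lemma is thus at most $m(48e)^{m/2}/(2\sqrt{12})$. This is at most $13^m$, because $\sqrt{48e}<11.5$ and $(13/11.5)^m\ge m/4$. □

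**Proof of Theorem 3.** *Upper bounds.* Those in (i) are Theorem 2 with B = 0. Part (ii) is Markov's inequality with 1 − λ = 2d/x.

If ν > 2d + 2, then by (2)
$$\mathbf E\int_0^{1/2}\delta^{\nu/2-2}e^{(1-\delta)D/2}\,d\delta\le12^{d/2}\int_0^{1/2}\delta^{\nu/2-2-d}\,d\delta<\infty.$$
The integral on the left is at least $c_\nu(1+D)^{1-\nu/2}e^{D/2}$, as one sees by restricting it to δ ≤ 1/(2 + D). By (1), the supremum in (iii) is finite. The explicit bound follows from Lemma 1 and
$$p(2x|2m+2)=e^{-x}\sum_{k=0}^m\frac{x^k}{k!}\ge e^{-x}(1+x/m)^m.$$

*Lower bounds.* Take d blocks of s observations each. In block k the covariate vectors are $L^i\mathbf e_k$, i = 1, …, s, where $\mathbf e_k$ is the k-th unit vector. Let $N_k$ be the length of the run of equal responses that starts at i = s and continues downwards. Choose
$$b_k=\pm L^{-(s-N_k+1/2)},$$
with the sign that favours the responses in this run. The linear predictor is then at least $L^{1/2}$ in absolute value on the run, and at most $L^{-1/2}$ on the rest of the block. Hence for every response vector
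$$\liminf_{L\to\infty}D\ge2\log2\sum_kN_k.$$

The $N_k$ are independent geometric variables with parameter 1/2, truncated at s. Let T be the sum of d untruncated ones, so that
$$P(T=k)=\binom{k-1}{d-1}2^{-k},\qquad k\ge d.$$
This is also the law of Cover's separating capacity [5]. Letting first L and then s tend to infinity, we obtain
$$\sup\mathbf E\varphi(D)\ge\mathbf E\varphi(2T\log2)$$
for every nonnegative, nondecreasing, left-continuous φ.

Now $\mathbf ET=2d$ and $\mathbf E2^{\lambda T}=(2^{1-\lambda}-1)^{-d}$, which completes (i). By (1), $\mathbf E[1/p(2T\log2\,|\,\nu)]$ is comparable to $\sum_{k\ge d}k^{d-\nu/2}$. This series diverges for ν ≤ 2d + 2. □

**Proof of Theorem 4.** We first record a standard convexity bound. Let $\Psi(b)=\sum_i\log(1+e^{\mathbf x_i'b})$ and $b_s=sb+(1-s)\beta$. The function
$$s\mapsto s\Psi(b)+(1-s)\Psi(\beta)-\Psi(b_s)$$
is concave, equals R(b) at s = 1/2 and vanishes at s = 1. For $s\in[1/2,1)$ it is therefore at least 2(1 − s)R(b). If b is supported on j, then $b_s$ is supported on j ∪ t, and so
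$$s\{l(\mathbf Xb)-l(\eta)\}\le\Lambda_{j\cup t}-2(1-s)R(b). \tag{7}$$

By (B2), we can fix s ∈ (1/2, 1) and ε ∈ (0, 1/2) such that $2\log M\le s^2(1-2\varepsilon)\xi_n$ for large n. By (B1),
$$\gamma_n=\log\{\sqrt{12}\,e^{2B_n}/(1-s)\}=o(\xi_n).$$
Let $k(j)=\max(|j\setminus t|,1)$, and consider the event that
$$\Lambda_{j\cup t}\le s(1-\varepsilon)\xi_nk(j)/2\quad\text{for all }j.$$
At most $2M^k$ sets j ∪ t have k(j) = k, and each has at most $(p_t+1)k$ elements. By (2) with λ = s, the event fails with probability at most
$$2\sum_{k\ge1}\exp\big\{k\big[(p_t+1)\gamma_n-s^2\varepsilon\xi_n/2\big]\big\}\to0.$$
On this event, (7) and $\sup_{W_t}l\ge l(\eta)$ give
$$D_{tj}\le(1-\varepsilon)\xi_nk(j)-4(1-s)\inf_{\operatorname{supp}b\subseteq j}R(b).$$

Put $K=\lceil2p_t/\varepsilon\rceil$. For large n, every j ≠ t falls under one of two cases.

(a) Either j ⊃ t or k(j) > K. Then $p_j>p_t$ and $D_{tj}\le(1-\varepsilon/2)\xi_n(p_j-p_t)$.

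(b) Otherwise $j\not\supseteq t$ and $p_j\le p_t+K$. Then (B3) gives $D_{tj}\le-(1-s)\Delta_n(p_t+K)$.

In both cases $D_{tj}<\xi_n(p_j-p_t)$ for large n. This proves the claim for BIC.

For mPVC put $\phi_\nu(x)=-2\log p(x|\nu)$. The criterion maximizes $\phi_{p_j}(D_{0j})-\xi_np_j$. Case (b) with j = 0 shows that $D_{0t}\to\infty$. The function $\phi_\nu(x)$ decreases in ν and increases in x, and $\phi_{p_t}'(x)\to1$ as x → ∞. Hence, uniformly in case (a),
$$\phi_{p_j}(D_{0j})-\phi_{p_t}(D_{0t})\le(1+o(1))(1-\varepsilon/2)\xi_n(p_j-p_t)<\xi_n(p_j-p_t).$$
In case (b), (1) and $D_{0j}\le2n\log2$ show that the criterion at j minus the criterion at t equals $D_{tj}+O(\xi_n+\log n)$. This also holds for j = 0, by the convention for its p-value. By (B3) the difference is negative. □

**Proof of Corollary 2.** For fixed M, (B1) implies (B2), so Theorem 4 covers BIC and mPVC.

Theorem 2 and (B1) give $\Lambda_f=o_P(\xi_n)$. For $j\supseteq t$ we have $D_{jf}\le2\Lambda_f=o_P(\xi_n)$. For $j\not\supseteq t$, (7) with s = 1/2 gives
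$$D_{jf}\ge4\Delta_n(M)-2\Lambda_f,$$
so $D_{jf}/\xi_n\to\infty$ in probability.

MPVC minimizes $\phi_{M-p_j}(D_{jf})+\xi_np_j$. By (1), the first term is $o_P(\xi_n)$ when $j\supseteq t$ and is of larger order than $\xi_n$ otherwise. Thus MPVC selects t with probability tending to one.

The same two bounds, applied to j = f − {k}, show that the initial ordering places the elements of t first with probability tending to one. In that case t belongs to the restricted family, and it is optimal there whenever it is optimal overall. □
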